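# Bidder Weights Preserve Revenue in Shrinking Markets with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shrinking market of Balcan, Prasad, and Sandholm, the seller knows the valuations of $n$ bidders, each of whom remains in the market independently with probability $p$. If bidders care about the whole allocation, one who remains can pretend to have left and still enjoy the outcome. We ask how much revenue the standard generalizations of VCG preserve against this free riding. For arbitrary valuations, some affine maximizer is within a factor $O(\log\frac1{p(1-p)})$ of the optimal mechanism, regardless of the number of bidders or allocations. Bidder weights are indispensable for this. The worst-case factor for $\lambda$-auctions, which have arbitrary boosts but equal weights, is $(c_p+o(1))\ln\ln n$, and we determine $c_p$ for every $p$.

## 1 Introduction

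A seller in a declining market may know its former customers well without knowing which of them are still interested. Balcan, Prasad, and Sandholm [3] model this by a known population $S$ whose members participate independently with probability $p$. They prove revenue guarantees for $\lambda$-auctions, which add a boost to each allocation before running VCG, and for affine maximizers, which also weight the bidders. Their analysis treats the two classes alike. It also considers *allocational* valuations, under which a bidder cares about more than her own bundle.

Allocational valuations give shrinkage a strategic side. A resident benefits when a landfill is built in another town, whether or not she bids. If everyone is known to be present, the seller can threaten any bidder who stays away, and never has to carry out the threat [8]. In a shrinking market many bidders are absent anyway, and one more can hide among them.

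Can boosted VCG auctions compete with the best mechanism in such a market, and does it matter whether bidders are weighted? The question has added force because of Roberts' theorem [12]. On unrestricted allocational valuations, every deterministic dominant-strategy mechanism with at least three possible outcomes allocates as an affine maximizer with nonnegative weights.

### 1.1 Summary of contributions

Let $q=1-p$. Write $\mathrm{OPT}$ for the best expected revenue of any mechanism in which the remaining bidders prefer to take part. Write $\mathrm{Rev}_{\rm AM}$ and $\mathrm{Rev}_\Lambda$ for the suprema of expected revenue over affine maximizers and over $\lambda$-auctions. Section 2 gives the formal model.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for every population and every $p\in(0,1)$,*
$$\mathrm{OPT}\le C\log\frac1{pq}\cdot \mathrm{Rev}_{\rm AM}.$$

For the second result, define
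$$\phi(b)=\frac{p(e^b-1-b)}{p+qe^b},\qquad C_p=\int_0^\infty\frac{\phi(b)}{b^2}\,db,\qquad c_p=\frac{p}{qC_p}.$$
On $(0,\infty)$ the function $\phi$ has positive derivative, is less than $p/q$, and is $O(b^2)$.

**Theorem 1.2.** *Fix $p\in(0,1)$. Over populations of $n$ bidders with $\mathrm{OPT}>0$, both*
$$\sup\frac{\mathrm{OPT}}{\mathrm{Rev}_\Lambda}\qquad\text{and}\qquad\sup\frac{\mathrm{Rev}_{\rm AM}}{\mathrm{Rev}_\Lambda}$$
*equal $(c_p+o(1))\ln\ln n$ as $n\to\infty$.*

The constant $c_p$ tends to $1$ as $p\to0$, is about $1.24$ at $p=1/2$, and is asymptotic to $\ln(1/q)$ as $p\to1$.

Section 3 gives the lower bound and Section 4 the guarantees. Both guarantees come from randomly perturbing the bidders' coefficients in the VCG objective, using distributions that do not depend on the valuations. Section 5 shows how to find a good deterministic auction with polynomially many calls to winner determination.

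### 1.2 Related work

*Shrinking markets.* The closest work is [3]. Under submodularity of welfare, it guarantees an $\Omega(p^2/k^{1+\log_{1/\gamma}(4/p)})$ fraction of the full market's welfare, where $k$ and $\gamma$ are parameters of the instance. Its extension to allocational valuations requires a strong form of winner monotonicity. We assume neither property and compare with optimal revenue. The two benchmarks are related in Section 2.

*Affine maximizers.* Jehiel, Meyer-ter-Vehn, and Moldovanu [7] introduced $\lambda$-auctions. Likhodedov and Sandholm [10] used randomly chosen affine maximizers to obtain logarithmic approximations for additive valuations and for unlimited supply. Sun et al. [13] show that deterministic affine maximizers can be arbitrarily far from optimal when values are correlated.

Hartline and Roughgarden [6] prove constant approximations for VCG with reserves in downward-closed environments under a hazard rate condition. They also give an $\Omega(\log\log n)$ lower bound for monopoly reserves under regular distributions. Like theirs, our example uses exponentially many disjoint groups and an equal-revenue profile. Our bound applies to every boost function.

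*Externalities.* Jehiel, Moldovanu, and Stacchetti [8] study threats against nonparticipants. Kleinberg and Yuan [9] compare revenue with welfare in general single-parameter environments. Proposition 2.1 below is an instance of Myerson's theory [11]. Gopalan, Nisan, and Roughgarden [5] derive it for a public project with $p=1/2$ and show that its value is #P-hard to compute.

*Techniques.* Relating a perturbed maximum to its curvature through integration by parts is familiar from Stein's method and from online learning [1]. Our sharp lower bound uses exponential tilting in the manner of Bahadur and Ranga Rao [2].

## 2 Problem formulation

There is a finite set $A$ of allocations and a known population $S=(v_1,\dots,v_n)$ of valuations $v_i:A\to\mathbb R$. Independent Bernoulli($p$) variables $x_i$ indicate who remains, and $S_0=\{i:x_i=1\}$. Only bidder $i$ knows $x_i$. Her value for $\alpha$ is $x_iv_i(\alpha)$, whether or not she bids. Let $W(S')=\max_\alpha\sum_{i\in S'}v_i(\alpha)$.

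We assume that departures change neither $A$ nor the functions $v_i$. This covers public projects, siting decisions, and all combinatorial valuations, since a bundle set aside for an absent bidder can simply go unused. It excludes examples such as [3, Theorem B.1], where one bidder's departure makes an allocation unavailable to the others.

A mechanism maps the set of participants to a possibly random allocation $\alpha$ and payments $t_i$, with nonparticipants paying nothing. We define $\mathrm{OPT}$ as the largest expected revenue subject only to
$$\mathbb E[v_i(\alpha)-t_i\mid x_i=1]\ge\mathbb E[v_i(\alpha)\mid x_i=0]\quad\text{for all }i.\tag{1}$$

An *affine maximizer* has weights $w_i>0$ and boosts $\lambda:A\to\mathbb R$, and treats absence as a zero bid. Under truthful bidding it selects $\alpha^*$ maximizing $\sum_iw_ix_iv_i(\alpha)+\lambda(\alpha)$. If $F_{-i}$ denotes this objective without the term $w_ix_iv_i$, bidder $i$ pays
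$$\frac1{w_i}\Big(\max_\alpha F_{-i}(\alpha)-F_{-i}(\alpha^*)\Big).$$
A *$\lambda$-auction* has $w_i=1$ for all $i$. Truthful bidding is dominant, so (1) holds and $\mathrm{Rev}_\Lambda\le\mathrm{Rev}_{\rm AM}\le\mathrm{OPT}$. Our results hold for every tie-breaking rule.

Define the convex, positively homogeneous function $h$ and the number $H$ by
$$h(c)=\max_{\alpha\in A}\sum_ic_iv_i(\alpha),\qquad H=\mathbb E\,h(x-p\mathbf 1)\ge0.$$

**Proposition 2.1.** $\mathrm{OPT}=H/q$.

*Proof.* By (1), revenue is at most
$$p\sum_i\big(\mathbb E[v_i(\alpha)\mid x_i=1]-\mathbb E[v_i(\alpha)\mid x_i=0]\big)=\frac1q\,\mathbb E\sum_i(x_i-p)v_i(\alpha)\le\frac Hq.$$
For equality, let $\alpha(x)$ attain $h(x-p\mathbf1)$ and charge each participant $v_i(\alpha(x))-v_i(\alpha(x-e_i))$. $\square$

Without externalities, $\lambda$-auctions lose nothing.

**Proposition 2.2.** *Suppose the seller may keep items, and each $v_i$ is a nonnegative function of $i$'s own bundle that vanishes on the empty bundle. Then $\mathrm{Rev}_\Lambda=\mathrm{OPT}=\mathbb E\,W(S_0)\ge pW(S)$.*

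*Proof.* Here $h(x-p\mathbf1)=qW(S_0)$, so $\mathrm{OPT}=\mathbb E\,W(S_0)$. Keeping the full market's efficient allocation shows that this is at least $pW(S)$. With $\lambda=-(1-\varepsilon)\sum_iv_i$, the objective has maximum $\varepsilon W(S_0)$ and $\alpha^*$ is efficient for $S_0$. A participant's utility is $\varepsilon(W(S_0)-W(S_0\setminus\{i\}))\le\varepsilon v_i(\alpha^*)$. Revenue is therefore at least $(1-\varepsilon)W(S_0)$. $\square$

With externalities, no mechanism can guarantee a constant fraction of welfare. A public project worth $1$ to everyone has $W(S)=n$, but Proposition 2.1 gives $\mathrm{OPT}\le\sqrt{np/q}$.

## 3 Boosts alone can lose an unbounded factor

In our example, the seller may put an unwanted facility in one of many towns. A good mechanism puts it in a town whose most affected residents are all absent, which makes each of them pivotal. In a $\lambda$-auction, the margin by which a town is selected acts as a single price for all its residents, and a single price earns little from values $1,\frac12,\frac13,\dots$.

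**Theorem 3.1.** *For fixed $p$, there are populations of $n$ bidders with $\mathrm{Rev}_{\rm AM}\ge(c_p-o(1))\ln\ln n\cdot\mathrm{Rev}_\Lambda$.*

For large $k$, let
$$k_0=\lceil\ln^5k\rceil,\qquad J=\{k_0+1,\dots,2k^3\},\qquad N=\lceil kq^{-k}\rceil.$$
The allocations are $0,1,\dots,N$. For each town $t\in\{1,\dots,N\}$ and each $j\in J$, bidder $(t,j)$ has value $-1/j$ for allocation $t$ and $0$ for the others. Adding $1/j$ to her valuation would make it nonnegative and change no payment. Call her a *core* bidder if $j\le k$. The other bidders serve only to make the constant sharp.

**Lemma 3.2.** $\mathrm{Rev}_{\rm AM}\ge(1-o(1))\frac pq\ln k$.

*Proof.* Give core bidder $(t,j)$ weight $j\varepsilon^t$ and every other bidder weight $\varepsilon^{N+1}$. Set $\lambda(0)=0$ and $\lambda(t)=(1-\varepsilon)\varepsilon^t$. A town with a core bidder present has negative objective. As $\varepsilon\to0$, a town $t$ with none has objective $(1-O(\varepsilon))\varepsilon^t$.

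Suppose $(t,j)$ is the only core bidder present in town $t$, and every earlier town has a core bidder present. Then $t$ is not selected, and the selected allocation has objective at most $\varepsilon^{t+1}$. So she pays at least $(1-O(\varepsilon))/j$.

This event has probability $p/q$ times the probability that $t$ is the first town with no core bidder present. Such a town exists with probability at least $1-e^{-k}$. Summing and letting $\varepsilon\to0$ gives $\mathrm{Rev}_{\rm AM}\ge(1-e^{-k})\frac pq\sum_{k_0<j\le k}1/j$. $\square$

Now fix any $\lambda$-auction. Let $Y=\sum_{j\in J}\delta_j/j$ with independent $\delta_j\sim\text{Bernoulli}(q)$, and let $Y^{-j}$ omit the $j$th term. The objective of town $t$ is a constant plus $Y_t=\sum_j(1-x_{t,j})/j$, which is a copy of $Y$. Hence there is a threshold $\sigma_t$, independent of town $t$'s bidders, such that $t$ is selected if $Y_t>\sigma_t$ and is not selected if $Y_t<\sigma_t$.

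A present bidder $(t,j)$ pays $0$ if $t$ is selected, and $(Y_t+1/j-\sigma_t)^+$ otherwise. Given $\sigma_t=\sigma$, the town's expected payment is thus at most
$$R(\sigma)=p\sum_{j\in J}\mathbb E\Big[\big(Y^{-j}+\tfrac1j-\sigma\big)\,\mathbf 1\{0\le\sigma-Y^{-j}<\tfrac1j\}\Big].$$
Writing $d=Y-\sigma$, we get
$$R(\sigma)=\frac pq\,\mathbb E\sum_j\delta_j\,d\,\mathbf 1\{0<d\le1/j\}\le\frac pq\Pr(Y>\sigma),\tag{2}$$
because at most $1/d$ indices satisfy $d\le1/j$. The events $Y_t>\sigma_t$ are disjoint, so $\mathrm{Rev}_\Lambda\le p/q$. This already gives a gap of $(1-o(1))\ln k$. Appendix A sharpens (2) as follows.

**Lemma 3.3.** *There is $c>0$, depending only on $p$, such that uniformly in $\sigma$,*
$$R(\sigma)\le(C_p+o(1))\Pr(Y>\sigma)+e^{-ck^2}.$$

*Proof of Theorem 3.1.* Summing over towns gives $\mathrm{Rev}_\Lambda\le C_p+o(1)+Ne^{-ck^2}=C_p+o(1)$. Given $n$, take the largest $k$ with $N|J|\le n$ and pad with bidders of zero valuation. Then $\ln k=\ln\ln n+O(1)$, and Lemma 3.2 finishes the proof. $\square$

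## 4 Guarantees on preserved revenue

### 4.1 Randomly perturbed auctions

Draw i.i.d. pairs $(\xi_i,w_i)$ with $w_i>0$, independently of $x$. Put $z_i=\xi_i+w_ix_i$ and $\mu=\mathbb Ez_i$. Run the affine maximizer with weights $w_i$ and boosts
$$\lambda(\alpha)=\sum_i(\xi_i-\mu)v_i(\alpha).\tag{3}$$
Its optimal objective is $h(z-\mu\mathbf1)$. Some realization of the pairs earns at least the average revenue, so it suffices to analyze this random auction.

Fix $i$ and condition on all variables of the other bidders. As a function of $z_i$, the optimal objective is convex and piecewise linear:
$$f(z_i)=c_0+c_1z_i+\sum_sm_s(z_i-s)^+,\tag{4}$$
with finitely many *kinks* $s$ and masses $m_s>0$. Since $v_i(\alpha^*)$ is a subgradient of $f$ at $z_i$,
$$v_i(\alpha^*)=c_1+\sum_sm_s\chi_s,\tag{5}$$
where $\chi_s\in[0,1]$ and $\chi_s=\mathbf1\{z_i>s\}$ whenever $z_i\ne s$.

**Lemma 4.1.** *Bidder $i$ pays $x_i\sum_sm_s\chi_s(s-\xi_i)^+/w_i$.*

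*Proof.* If present, she pays $v_i(\alpha^*)-(f(\xi_i+w_i)-f(\xi_i))/w_i$. Substitute (4) and (5). The affine parts cancel. A kink contributes $m_s\chi_s(s-\xi_i)/w_i$ if $\xi_i<s\le\xi_i+w_i$, and $0$ otherwise. $\square$

We drop the index $i$ when discussing a single bidder. If $z$ has no atom at $s$, the expected payment per unit of mass at $s$ is
$$r(s)=p\,\mathbb E\Big[\frac{s-\xi}w\,\mathbf1\{\xi<s<\xi+w\}\Big].$$
The valuations determine where the kinks lie. We will choose the perturbation so that $r(s)$ is large enough wherever they lie.

### 4.2 Affine maximizers

**Lemma 4.2.** *Suppose $0<\xi<\xi+w\le1$ and $z$ has no atom in $(0,1)$. Suppose also that $\kappa\ge1-\mu$ and*
$$\mu\Pr(z\le s)\le\kappa\,r(s)\quad\text{for all }s\in(0,1).$$
*Then the random auction has expected revenue at least $(q\,\mathbb Ew/\kappa)\,\mathrm{OPT}$.*

*Proof.* We have $\mathbb E[z_i-\mu\mid x]=(x_i-p)\,\mathbb Ew$. By Jensen's inequality,
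$$\mathbb Ew\cdot H\le\mathbb E\,h(z-\mu\mathbf1)=\sum_i\mathbb E[(z_i-\mu)v_i(\alpha^*)].$$
Condition on the bidders other than $i$. By (5), the $i$th term becomes $\sum_sm_s\mathbb E[(z-\mu)\chi_s]$. We compare each kink with its payment in Lemma 4.1.

- If $s\le0$ or $s>1$, then $\chi_s$ is constant and the expectation is $0$.
- If $0<s<1$, the expectation is $\mathbb E[(\mu-z)\mathbf1\{z\le s\}]\le\mu\Pr(z\le s)\le\kappa r(s)$.
- If $s=1$, then $\chi_1\ne0$ forces $x=1$ and $\xi+w=1$. The expectation is $(1-\mu)\mathbb E\chi_1$, and the payment per unit of mass is $\mathbb E\chi_1$.

So $\mathbb Ew\cdot H$ is at most $\kappa$ times the expected revenue, and $H=q\,\mathrm{OPT}$. $\square$

The difficult kinks lie near $0$. With $w=1$, a bidder who crosses such a kink pays at most $s$ per unit of mass. We avoid this by giving small weights to bidders with small $\xi$.

*Proof of Theorem 1.1.* **Case $p\ge1/2$.** Let $K=\log_2(2/q)\ge2$. Draw $\xi\in(0,\frac12)$ with $\Pr(\xi\le t)=(2t)^K$, and define $w$ by
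$$\xi+w=\min\{4\xi,1\}.$$
Fix $s\in(0,1)$ and let $t=\min\{s,\frac12\}$. Since $s/2\le t$ and $2^{-K}=q/2$,
$$\Pr(z\le s)\le q(2t)^K+(s/2)^K\le\tfrac32q(2t)^K.$$
If $t/2<\xi<t$, then $\xi<s<\xi+w$ and $w\le3t$. Therefore
$$r(s)\ge\frac p3(2t)^K\int_{1/2}^1(1-u)Ku^{K-1}du=\frac p3(2t)^K\,\frac{1-(K+2)2^{-K-1}}{K+1}\ge\frac{(2t)^K}{12(K+1)}.$$
Also $\mu\le1$ and $1-\mu\le\Pr(z<1)\le\frac32q$. Thus Lemma 4.2 applies with $\kappa=18q(K+1)$. With probability at least $3/4$ we have $\xi\ge1/4$ and hence $w\ge1/2$, so $\mathbb Ew\ge3/8$. The approximation factor is at most $48(K+1)$.

**Case $p<1/2$.** Let $K=\lceil\log_2(4/p)\rceil$. Draw $\xi$ uniformly from $(0,p)$. Independently, let $\ell=K$ with probability $1/2$, and otherwise draw $\ell$ uniformly from $\{1,\dots,K\}$. Set
$$\xi+w=\min\{2^\ell\xi,1\}.$$
Fix $s\in(0,1)$ and let $t=\min\{s,p\}$. Since $\mu\le3p/2$ and $\Pr(z\le s)\le t/p$, we have $\mu\Pr(z\le s)\le3t/2$.

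If $t/4<\xi<t/2$, the least $j$ with $2^j\xi>s$ belongs to $\{1,\dots,K\}$. When $\ell=j$, we have $s<\xi+w\le2s$, and so $(s-\xi)/w\ge1/4$. Hence
$$r(s)\ge p\cdot\frac t{4p}\cdot\frac1{2K}\cdot\frac14=\frac t{32K},$$
and Lemma 4.2 applies with $\kappa=48K$. If $\ell=K$ and $\xi\ge p/4$, then $w\ge1/2$, so $\mathbb Ew\ge3/16$. The approximation factor is at most $512K$. $\square$

The proof treats each bidder separately, so it extends to unequal probabilities $p_i=1-q_i$. In that case $\mathrm{OPT}=\mathbb E\,h\big(((x_i-p_i)/q_i)_i\big)$. Draw each pair according to $p_i$, multiply it by $1/(q_i\mathbb Ew_i)$, and center each $z_i$ at its own mean. The same argument gives the factor $O(\max_i\log\frac1{p_iq_i})$.

### 4.3 $\lambda$-auctions

**Theorem 4.3.** *For fixed $p$, every population of $n$ bidders satisfies $\mathrm{OPT}\le(c_p+o(1))\ln\ln n\cdot\mathrm{Rev}_\Lambda$, where the $o(1)$ term does not depend on the valuations.*

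We now take $w=1$ and vary the scale $a$ of the noise. As $a$ grows, a normalized objective falls from about $H/p$ to about $0$, and revenue bounds its rate of decrease in $\ln a$. The fall is essentially complete at $a=O(\ln n)$, which accounts for the double logarithm. The shape of the noise determines the constant.

Fix $\varepsilon\in(0,\frac14)$ and let $\gamma=(1+\varepsilon)/C_p$. In this subsection and Appendix B, constants $C$ depend only on $p$ and $\varepsilon$.

Integration by parts gives $\int_0^\infty\phi'(b)\,db/b=C_p$. Choose $0<\delta<B$ with $T:=\int_\delta^B\phi'(b)\,db/b\ge1/\gamma$. Define $I:[0,1]\to[0,\infty)$ parametrically by
$$u(b)=1-\frac1T\int_\delta^b\frac{\phi'(t)}t\,dt,\qquad I(u(b))=\frac{\phi(b)-\phi(\delta)}T,\qquad b\in[\delta,B].$$
Then $I'(u(b))=-b$. So $I$ is convex and
$$I(1)=0,\qquad\delta\le-I'\le B,\qquad I\le\gamma\,\phi(-I').\tag{6}$$

For $a>0$, let $u$ have density proportional to $e^{-aI(u)}$ on $[0,1]$, and put $\xi=au$. The density $\rho$ of $\xi$ is log-concave, with logarithmic derivative in $[\delta,B]$ on $(0,a)$. Thus $\rho$ is increasing, and $a-\xi$ is stochastically dominated by an exponential variable of rate $\delta$. In particular,
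$$\max\{p,\ a/2,\ a-1/\delta\}\le\mu\le a+p.\tag{7}$$
Let $\mathrm{Rev}(a)$ be the expected revenue of the $\lambda$-auction (3), and let
$$G(a)=\mathbb E\,h(z-\mu\mathbf1)/\mu.$$

**Lemma 4.4.** *$G$ is locally Lipschitz and differentiable, and $-aG'(a)\le(\gamma+C/a)\,\mathrm{Rev}(a)$ for $a\ge\varepsilon p$.*

The proof, in Appendix B, again compares the two sides one kink at a time.

*Proof of Theorem 4.3.* Let $a_0=\varepsilon p$. By Jensen's inequality and (7), $G(a_0)\ge H/(p+a_0)\ge(1-\varepsilon)H/p$.

For an upper bound on $G$, let $z'$ be an independent copy of $z$. Jensen's inequality gives $\mathbb Eh(z-\mu\mathbf1)\le\mathbb Eh(z-z')$. Condition on all $|z_i-z_i'|$ and let $M$ be their maximum. The variables $\min\{p,q\}(z_i-z_i')/M$ are then independent, have mean zero, and lie in $[-p,q]$. By convexity, replacing them one at a time by independent copies of $x_i-p$ cannot decrease $\mathbb Eh$. The exponential tail of $a-\xi$ gives $\mathbb EM\le C\ln n$ for $n\ge2$. Hence
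$$G(a)\le\frac{H\,\mathbb EM}{\mu\min\{p,q\}}\le\frac{CH\ln n}a.$$

We can therefore choose $a_1=O(\ln n)$, depending only on $n,p,\varepsilon$, with $a_1>a_0$ and $G(a_1)\le\varepsilon H/p$. Integrating Lemma 4.4,
$$(1-2\varepsilon)\frac Hp\le\int_{a_0}^{a_1}\Big(\gamma+\frac Ca\Big)\mathrm{Rev}(a)\frac{da}a\le(\gamma\ln\ln n+O(1))\,\mathrm{Rev}_\Lambda.\tag{8}$$
Since $H=q\,\mathrm{OPT}$, $p\gamma/q=(1+\varepsilon)c_p$, and $\varepsilon$ is arbitrary, the theorem follows. $\square$

Theorems 3.1 and 4.3, together with $\mathrm{Rev}_{\rm AM}\le\mathrm{OPT}$, prove Theorem 1.2.

## 5 Choosing a deterministic auction

Both guarantees come from explicit distributions over auctions. For Theorem 4.3, draw $a\in[a_0,a_1]$ with density proportional to $(\gamma+C/a)/a$ and apply (8). Each auction runs with $n+1$ calls to winner determination, meaning maximization of $\sum_ic_iv_i(\alpha)$ for given, possibly negative, coefficients $c_i$.

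**Proposition 5.1.** *Suppose one of these distributions has expected revenue at least $\mathrm{OPT}/K$. With $\mathrm{poly}(n,K,1/p,\log(1/\eta))$ calls to winner determination, one can find, with probability at least $1-\eta$, a deterministic auction from it with expected revenue at least $\mathrm{OPT}/(2K)$.*

*Proof.* Let $\Delta_i=\max v_i-\min v_i$. By Lemma 4.1, bidder $i$ pays between $0$ and $\Delta_i$. By Jensen's inequality, $H\ge\mathbb Eh((x_i-p)e_i)=pq\Delta_i$. So realized revenue lies in $[0,n\,\mathrm{OPT}/p]$.

It follows that a random auction has expected revenue at least $3\,\mathrm{OPT}/(4K)$ with probability at least $p/(4nK)$. Among $M=\lceil(4nK/p)\ln(2/\eta)\rceil$ draws, one does so with probability at least $1-\eta/2$. By Hoeffding's inequality, $O((nK/p)^2\log(M/\eta))$ simulated markets estimate all $M$ revenues within $\mathrm{OPT}/(8K)$ with probability at least $1-\eta/2$. Return the empirically best auction. $\square$

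## 6 Conclusions and future research

Without externalities, boosts alone attain the optimal revenue of a shrinking market. With externalities they can lose a factor $(c_p+o(1))\ln\ln n$, and bidder weights remove all dependence on $n$.

We have not shown that the factor $\log\frac1{pq}$ in Theorem 1.1 is necessary, so an absolute constant remains possible. It would also be interesting to treat correlated departures, and departures that make some allocations unavailable.

## A Omitted proof from Section 3

Implicit constants here depend only on $p$. We use the Berry–Esseen theorem [4, §XVI.5]: for independent centered $X_j$, the distribution function of $\sum X_j$ differs uniformly from that of the matching Gaussian by $O\big(\sum\mathbb E|X_j|^3/(\sum\mathbb EX_j^2)^{3/2}\big)$.

For $0\le\beta\le k^2$, let $\mathbb E_\beta$ denote expectation under the law tilted by $e^{\beta Y}$. Under it the $\delta_j$ are independent, with means $q_j=qe^{\beta/j}/(p+qe^{\beta/j})$. Put $L=\max\{\beta,k_0\}$.

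**Lemma A.1.** *Let $X$ be $Y$ or any $Y^{-j}$. Under the tilted law, $\operatorname{Var}X=\Theta(1/L)$ and $\operatorname{Var}X=(1+O(1/L))\operatorname{Var}Y$. If $\mathcal N$ is Gaussian with the same mean and variance as $X$, then every integrable $g$ of total variation $V(g)$ satisfies*
$$|\mathbb E_\beta g(X)-\mathbb Eg(\mathcal N)|=O\big(L^{-3/4}V(g)+L^{1/4}\|g\|_1\big).$$

*Proof.* We have $q_j(1-q_j)=\Theta(e^{-\beta/j})$. So for $r=2,3$, the $r$th absolute central moment of $\delta_j/j$ is $O(\max\{j,L\}^{-r})$. Its variance is $\Theta(j^{-2})$ when $j>L$. This proves the variance claims.

Split $X=X_1+X_2$ according to whether $j\le L^{3/2}$ or $j>L^{3/2}$, noting that $2L^{3/2}\le2k^3$. The two variances are $\Theta(L^{-1})$ and $\Theta(L^{-3/2})$. The sums of third moments are $O(L^{-2})$ and $O(L^{-3})$. So the Berry–Esseen errors are $O(L^{-1/2})$ and $O(L^{-3/4})$.

Replacing $X_2$ by its Gaussian costs $O(L^{-3/4}V(g))$. Averaging $g$ against that Gaussian gives a function of total variation $O(L^{3/4}\|g\|_1)$. Replacing $X_1$ then costs $O(L^{1/4}\|g\|_1)$. $\square$

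*Proof of Lemma 3.3.* Let $\sigma^*=\mathbb E_{k^2}Y$. By Chernoff's bound, $-\ln\Pr(Y>\sigma^*)$ is at least the relative entropy of the law tilted by $\beta=k^2$. Each $j\in J$ with $j\le k^2$ contributes at least a positive constant to it. Together with (2), this proves the lemma for $\sigma>\sigma^*$.

Otherwise choose $\beta\in[0,k^2]$ with $\mathbb E_\beta Y=\sigma$, or take $\beta=0$ if $\sigma<\mathbb EY$. Let
$$Z=\mathbb Ee^{\beta(Y-\sigma)},\qquad D=(2\pi\operatorname{Var}_\beta Y)^{-1/2}=\Theta(L^{1/2}).$$

*Payments.* Put $g_j(t)=e^{\beta t}(1/j-t)\mathbf1\{0\le t<1/j\}$. A change of measure gives
$$R(\sigma)=Z\sum_j\frac p{p+qe^{\beta/j}}\,\mathbb E_\beta\,g_j(\sigma-Y^{-j}).$$
Here $\|g_j\|_1=(e^{\beta/j}-1-\beta/j)/\beta^2$ and $V(g_j)\le2e^{\beta/j}/j$, with expressions at $\beta=0$ read as limits. Apply Lemma A.1 and bound each Gaussian density by its maximum:
$$R(\sigma)\le Z\big[(1+o(1))D\Sigma+O(L^{-3/4}\ln k)\big],\qquad\Sigma=\sum_{j\in J}\frac{\phi(\beta/j)}{\beta^2}.\tag{9}$$
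Since $\phi$ is increasing, $\sum_j\phi(\beta/j)\le\int_0^\infty\phi(\beta/t)\,dt=\beta C_p$. So $\beta\Sigma\le C_p$. Since $\phi(b)=O(b^2)$, we also have $\Sigma=O(1/k_0)$. Thus $\Sigma=O(1/L)$.

*Selection probability.* Put $\beta'=\beta+L^{3/4}\le2L$ and $g(t)=e^{-\beta't}\mathbf1\{t>0\}$. For either choice of $\beta$,
$$\Pr(Y>\sigma)=Z\,\mathbb E_\beta\big[e^{-\beta(Y-\sigma)}\mathbf1\{Y>\sigma\}\big]\ge Z\,\mathbb E_\beta\,g(Y-\mathbb E_\beta Y).$$
Using $e^{-u}\ge1-u$, the corresponding Gaussian expectation is at least
$$\frac D{\beta'}\Big(1-\frac1{\beta'^2\operatorname{Var}_\beta Y}\Big)=\frac D{\beta'}\big(1-O(L^{-1/2})\big).$$
The error in Lemma A.1 is $O(L^{-3/4}+L^{1/4}/\beta')=O(L^{-1/4})D/\beta'$. Hence $\Pr(Y>\sigma)\ge(1-o(1))ZD/\beta'$.

Dividing (9) by this bound gives
$$\frac{R(\sigma)}{\Pr(Y>\sigma)}\le(1+o(1))(\beta+L^{3/4})\Sigma+O(L^{-1/4}\ln k)\le C_p+o(1).$$
All errors are uniform in $\sigma$ because $L\ge\ln^5k$. $\square$

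## B Omitted proof from Section 4

*Proof of Lemma 4.4.* For one bidder, write
$$y=\frac z\mu=\frac{u+x/a}{\nu(a)},\qquad\nu(a)=\mathbb Eu+\frac pa\ge\frac12.$$
We have $\nu'=-\operatorname{Cov}(u,I(u))-p/a^2$. Since $0\le I(u)\le B(1-u)$ and $\mathbb E(1-u)^2\le2/(\delta a)^2$, the number $\theta=a\nu'/\nu$ satisfies $|\theta|\le C/a$.

For a fixed piecewise linear $f$, differentiating the density of $u$ and the expression for $y$ gives
$$\mathcal Df:=-a\frac d{da}\mathbb Ef(y)=a\operatorname{Cov}(f(y),I(u))+\mathbb E\Big[f'(y)\Big(\frac x\mu+\theta y\Big)\Big].\tag{10}$$
Since $\mathbb Ey=1$ for every $a$, the operator $\mathcal D$ annihilates affine functions.

The same differentiation applies to $G(a)=\mathbb Eh(y_1-1,\dots,y_n-1)$ by dominated convergence, because $h$ is Lipschitz and $(y_1,\dots,y_n)$ has a density. It shows that $G$ is locally Lipschitz, and it yields one term of the form (10) for each coordinate, with the other coordinates held fixed.

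By homogeneity and (4), the function of $y_i$ in the $i$th term is affine plus $\sum_sm_s(y_i-s/\mu)^+$. By Lemma 4.1, it therefore suffices to prove
$$\mathcal Df\le(\gamma+C/a)\,r(s)\qquad\text{for }f(y)=(y-s/\mu)^+,\tag{11}$$
where the kink $s/\mu$ is held fixed in (10). If $s\le0$ or $s\ge a+1$, then $f$ is affine on the support of $y$, and $\mathcal Df=0$.

**Case $0<s\le a$.** Subtract an affine function to replace $f$ by $(s/\mu-y)^+$. When $\xi<s$, we have $I(u)\le I(s/a)+B(s-\xi)/a$. Dropping nonpositive terms in (10) gives
$$\mathcal Df\le\frac a\mu I(s/a)\,\mathbb E(s-z)^++\frac B\mu\,\mathbb E[((s-\xi)^+)^2]+\frac{|\theta|s}\mu\Pr(\xi<s).\tag{12}$$

Let $g(t)=\rho(s-t)$ for $t>0$, which vanishes for $t>s$. Let $b=-I'(s/a)$. By log-concavity, $e^{bt}g(t)$ is nonincreasing. With
$$k_1(t)=pt\,\mathbf1\{t<1\},\qquad k_2(t)=qt+p(t-1)^+,$$
we have $r(s)=\int_0^\infty k_1g$ and $\mathbb E(s-z)^+=\int_0^\infty k_2g$. Direct integration gives
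$$\int_0^\infty k_1e^{-bt}dt=\frac{p(1-e^{-b}-be^{-b})}{b^2},\qquad\int_0^\infty k_2e^{-bt}dt=\frac{q+pe^{-b}}{b^2}.$$
The ratio of these is exactly $\phi(b)$, so $(k_1-\phi(b)k_2)e^{-bt}$ has integral zero. This function is positive on $(0,1)$, because $\phi(b)<p/q$, and negative on $(1,\infty)$. Its integral against the nonincreasing function $e^{bt}g(t)$ is therefore nonnegative. That is,
$$\phi(b)\,\mathbb E(s-z)^+\le r(s).$$
By (6) and (7), the first term of (12) is at most $(\gamma+C/a)r(s)$.

For the other two terms, let $\bar s=\min\{s,1\}$ and $g_0=g(0^+)$. On $(0,s)$ we have $g_0e^{-Bt}\le g(t)\le g_0e^{-\delta t}$. Hence
$$r(s)\ge\tfrac12pe^{-B}g_0\bar s^2,\qquad\mathbb E[((s-\xi)^+)^2]\le Cg_0\bar s^2,\qquad\Pr(\xi<s)\le Cg_0\bar s.$$
By (7), $1/\mu\le2/a$ and $s/\mu\le\min\{2,s/p\}\le C\bar s$. Both terms are thus at most $Cr(s)/a$, which proves (11) in this case.

**Case $a<s<a+1$.** On the event $z>s$, we have $x=1$ and $\xi>s-1>a-1$. There $aI(u)\le B$, $f(y)\le1/\mu$, and $y\le C$. So (10) gives $\mathcal Df\le(C/a)\Pr(\xi>s-1)$.

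On the interval $(\max\{0,s-1\},a)$, the density $\rho$ varies by a factor of at most $e^B$. The uniform average of $s-\xi$ over this interval is at least $\min\{s,1\}/2\ge\varepsilon p/2$. Hence
$$r(s)=p\,\mathbb E[(s-\xi)\mathbf1\{\xi>s-1\}]\ge\Pr(\xi>s-1)/C,$$
and (11) follows. $\square$
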